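# Recovering Discrete-Valued Latent Preference Vectors from Fewer Ratings than Users

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Jo and Lee (2020), $n$ users form $K$ clusters, and each cluster likes each of $m$ items with one of $d$ probabilities. When the social graph is sparse, recovering the whole preference matrix takes at least of order $n\log n$ ratings, because every user must be classified. We ask how many ratings are needed to recover only the $K$ latent preference vectors. For $n\gg m\log m$, with $d\ge3$ known levels and no graph, the optimal order is

$$\max\big\{n^{s/(s+1)}(m\log m)^{1/(s+1)},\ n^{1-1/r}\big\},\qquad s=\ell_d(K),\quad r=\ell_d(2K),$$

where $\ell_d(k)$ is an explicit integer close to $(d-1)\log_d k$. In particular, $\ell_d(2K)$ ratings per user are necessary and sufficient, in place of the classical $2K-1$ for general mixtures. We also determine the cost of not knowing the levels. Finally, we show that a weak graph of bounded average degree replaces $s$ and $r$ by exponents that depend on the arithmetic of the levels. Such a graph can save a polynomial factor for generic levels while saving nothing for equally spaced ones. One polynomial-time algorithm attains all the upper bounds.

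## 1 Introduction

A recommender system with clustered users has two things to learn: which tastes exist, and who has which taste. The second task is out of reach when most users have rated nothing. The first remains meaningful, and its answer is what the system needs in order to classify a user once ratings arrive.

Jo and Lee [1] study the two tasks together. They extend the model of Ahn et al. [2] to $K$ clusters and $d$ arbitrary preference levels. Their algorithm first clusters the users from the social graph and then estimates the preference vectors. They point out that it may fail when the graph is too poor for the first step. We ask what the preference vectors cost *when the users cannot be clustered*.

The answer depends on an interplay between $K$ and $d$. With $o(n)$ ratings, the useful information comes from the few users who happen to rate several items. Each additional moment of the mixture that must be measured therefore costs a polynomial factor. Discreteness limits the number of moments needed, and we determine this number exactly. Two exponents arise. Users with $r$ ratings determine the arrangement of the clusters. Users who rate a given item and $s$ others determine that item's levels.

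**Table 1.** The exponents without graph information (Theorem 1).

| $(K,d)$ | $s$ | $r$, levels known | $r$, levels unknown |
|---|---|---|---|
| $(2,2)$ | 1 | 2 | 3 |
| $(4,4)$ | 3 | 4 | 7 |
| $(10,3)$ | 4 | 5 | 5 |
| $(100,5)$ | 11 | 12 | 12 |
| $(100,200)$ | 99 | 199 | 199 |

A weak graph helps through its degrees, which distinguish clusters of different sizes in distribution. Only ambiguities among clusters of equal size survive. Whether these exist depends on algebraic relations among the levels.

Sec. 2 reviews earlier work and Sec. 3 sets up the problem. Sec. 4 states the limits, Sec. 5 gives the algorithm, and Sec. 6 works out examples. Sec. 7 lists what remains open. The appendix contains the proofs.

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$, $\mathbb 1(\cdot)$ for an indicator, $\delta_z$ for the unit mass at $z$, and $D$ for Kullback–Leibler divergence. For a finitely supported $\mu:\mathbb R^T\to\mathbb R$, put $\langle\mu,f\rangle=\sum_z\mu(z)f(z)$. The *order* of $\mu\ne0$ is the least degree of a polynomial $f$ with $\langle\mu,f\rangle\neq0$.

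## 2 Related Work

Sharp thresholds for matrix completion with graph side information are known for two clusters [2], discrete levels [1], hierarchical graphs [3], item graphs [4] and hypergraphs [5]. All of them require the users to be classified.

One-sided matrix completion drops this requirement. Cao, Liang and Valiant [6] recover the row space of a bounded-rank matrix from $O(m\log m)$ rows with two observations each; see also [7]. Under our sampling this corresponds to $\sqrt{nm\log m}$ ratings. Our lower bound shows that the preference vectors themselves can cost polynomially more.

The closest results concern mixtures. Rabani, Schulman and Swamy [8] learn $K$ distributions in $\ell_1$ from groups of $2K-1$ observations, and show that smaller groups do not suffice. The same number is optimal for nonparametric mixtures [9] and for separated mixtures of product distributions [10, 11]. Fewer observations suffice under genericity or linear independence assumptions [12, 13], which we do not make. For the levels $\{0,\frac12,1\}$, Chen and Moitra [14] show that multilinear moments of order $2\log K$ determine a mixture as a distribution, although not its parameters. To our knowledge, the exact number for $d$ levels, the optimal entrywise sample complexity, and the effect of a weak graph have not been determined before.

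**Remark 1.** Several tools are borrowed. Spectral reduction followed by moment matching is the plan of [8], and solving for individual items from linear moment equations appears in [14]. Finite differences give the lower bounds in [8, 10]. Lemma 1 is a dual form of the Alon–Füredi bound [15]. The comparison of edges with erasures in Lemma 4 is due to Polyanskiy and Wu [16]. The way equal weights restrict moment matching is studied for Gaussian mixtures in [17].

## 3 Problem Formulation

Fix $K,d\ge2$, $\gamma>0$ and $a\ge b>0$. Throughout, $n,m\to\infty$ with $m\log m=o(n)$.

A level set $P=\{p_1<\dots<p_d\}$ is *admissible* if it lies in $[\gamma,1-\gamma]$ and its gaps are at least $\gamma$. The levels are *known* if $P$ is fixed in advance, and *unknown* if $P$ may be any admissible set. An *instance* consists of:

- an admissible $P$ and a number $L\le K$ of clusters;
- weights $w_1,\dots,w_L\ge\gamma$ summing to one;
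- latent preference vectors $u_1,\dots,u_L\in P^m$, any two of which differ in at least $\gamma m$ coordinates.

Levels may be rare or unused. The *type* of item $j$ is $x_j=(u_{1j},\dots,u_{Lj})$. The cluster labels $C(1),\dots,C(n)$ are independent with law $w$. Unlike in [1], the labels are random and $K$ is only an upper bound on the number of clusters.

**Observed rating matrix.** Each pair $(i,j)$ belongs to the observed set $\Omega$ independently with probability $p$. Given the labels, the observed ratings are independent, and user $i$ likes item $j$ with probability $u_{C(i)j}$. We write $\rho=mp$ for the mean number of ratings per user.

**Observed social graph.** Given the labels, edges are independent of each other and of the ratings. They have probability $\alpha=a/n$ within clusters and $\beta=b/n$ between clusters. The case $a=b$ amounts to having no graph. We put $I=(\sqrt a-\sqrt b)^2$, which is the limit of $nI_s$ in the notation of [1].

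An estimator knows $K,d,\gamma,a,b,p$, but not $L$ or $w$. Its target is the unordered set $\mathcal U=\{u_1,\dots,u_L\}$.

## 4 Fundamental Limit on Sample Complexity

**Definition 1.** Let $P_e^\varepsilon(\psi)$ be the supremum, over instances, of the probability that the output of $\psi$ is at Hausdorff distance more than $\varepsilon$ from $\mathcal U$ in the norm $\|\cdot\|_\infty$. Recovery is *possible* if some $\psi$ has $P_e^\varepsilon(\psi)\to0$ for every $\varepsilon>0$. It is *impossible* if $\liminf_n\inf_\psi P_e^\varepsilon(\psi)\ge1/2$ for some $\varepsilon>0$.

With known levels, rounding turns this into exact recovery of $\mathcal U$.

**Definition 2.** For $k\ge1$ and $q=\lfloor\log_dk\rfloor$, let

$$\ell_d(k)=(d-1)q+\lfloor k/d^q\rfloor-1 .$$

For positive integers $s,r$, let

$$N^*(s,r)=\max\big\{n^{s/(s+1)}(m\log m)^{1/(s+1)},\ n^{1-1/r}\big\}.$$

Thus $\ell_2(k)=\lfloor\log_2k\rfloor$, and $\ell_d(k)=k-1$ for $k\le d$. Note that $N^*=o(n)$. Below, "$\gamma$ is small" means that $\gamma$ is below a positive constant depending on $K,d,a,b$, and on $P$ if it is known.

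**Theorem 1.** *Let $a=b$. Put $s=\ell_d(K)$ and*

$$r=\begin{cases}\ell_d(2K)&\text{for known levels},\\ \max\{\ell_d(2K),\ 2\min(d,K)-1\}&\text{for unknown levels}.\end{cases}$$

*(I) (achievability) If $nmp/N^*(s,r)\to\infty$, recovery is possible.*

*(II) (impossibility) Suppose $\gamma$ is small, and that $d\ge3$, or $s=1$, or $n\le m^2$. If $nmp/N^*(s,r)\to0$, recovery is impossible. In the remaining case, this holds with $\log m$ deleted from $N^*$.*

**Corollary 1.** *Let $a=b$ and let $\gamma$ be small. Suppose instead that each user rates a uniformly random set of exactly $h$ items, with $h$ fixed. Recovery is possible if $h\ge r$ and impossible if $h<r$.*

With a graph, the exponents come from functions whose values are restricted.

**Definition 3.** For $A\subset\mathbb R$, let $\Lambda_A(k)$ be the largest order of a nonzero function that is supported on at most $k$ points of $P^T$, for some $T$, and whose nonzero values lie in $A$.

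Lemma 1 shows that $\Lambda_{\mathbb R}=\ell_d$ for every $P$. We will use $A=\{\pm1\}$ and the difference set $A=P-P$.

**Theorem 2.** *Let $a>b$ and let the levels be known. Put $s=\Lambda_{P-P}(K)$ and $r=\Lambda_{\{\pm1\}}(2K)$.*

*(I) (achievability) If $nmp/N^*(s,r)\to\infty$, recovery is possible.*

*(II) (impossibility) Suppose $\gamma$ is small and $n\le m^2$. If $I<1$ and $nmp/N^*(s,r)\to0$, recovery is impossible. For arbitrary $I$ and $K\ge3$, the same holds with $s,r$ computed from $K-1$ in place of $K$.*

**Remark 2.** Both exponents are nondecreasing integers bounded by $\ell_d(2K)$. So, for every $a>b$, the two parts of Theorem 2 match for all but $O_d(\log K_0)$ values of $K\le K_0$.

**Remark 3.** The order of the quantifiers matters. If $\gamma$ is fixed and $I\to\infty$, the graph alone classifies almost all users. The first two stages of the algorithm in [1] exploit this regime, where the vectors cost only $O(m\log m)$ ratings.

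## 5 Our Proposed Algorithm

The algorithm clusters items and never estimates the label of a user.

**Input:** the ratings, the graph, and the exponents $s,r$ of the relevant theorem.

**Output:** a set of at most $K$ vectors.

**Preprocessing.** If $\rho>\sqrt{N^*/n}$, discard ratings independently to reduce $\rho$ to this value. Split the users into three fixed, nearly equal parts $V_0,V_1,V_2$. An *$h$-user* is a user with exactly $h$ ratings. List its items in random order as $J_1,\dots,J_h$, and let $Y_1,\dots,Y_h\in\{0,1\}$ indicate the likes. For a user in $V_2$, let $\xi$ be its number of neighbors in $V_0$. Empty averages below are zero.

**Stage 1. Grouping of items.** Let $\tilde M$ be the average of $m(m-1)Y_1Y_2\,\mathbf e_{J_1}\mathbf e_{J_2}^\top$ over the 2-users in $V_1$. Let $\hat M$ be its best rank-$K$ approximation. Run a constant-factor $k$-means approximation [18] on the rows of $\hat M$, with $T=d^K$ centers. Call the groups $S_1,\dots,S_T$ and put $\nu_t=|S_t|/m$.

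**Stage 2. Recovery of the arrangement of clusters.** A *candidate* $\theta=(L,w,z)$ consists of $L\le K$, weights $w_k\ge\gamma$ summing to one, and points $z_1,\dots,z_L\in P^T$ with

$$\sum_t\nu_t\mathbb 1(z_{kt}\ne z_{k't})\ge\gamma/2\qquad(k\ne k').\tag{1}$$

Here $P$ is the known level set, or any admissible set if the levels are unknown. Put

$$\lambda(\omega)=\frac{b+(a-b)\omega}{3},\qquad g_c(\omega)=e^{-\lambda(\omega)}\frac{\lambda(\omega)^c}{c!}.$$

For integers $0\le c<2K$ and tuples $\tau=(t_1,\dots,t_h)\in[T]^h$ with $h\ge0$, define

$$\phi_{c,\tau}=\mathbb 1(\xi=c)\prod_{i=1}^hY_i\mathbb 1(J_i\in S_{t_i}),\qquad
\Phi_{c,\tau}(\theta,x)=\sum_{k=1}^Lx_kw_kg_c(w_k)\prod_{i=1}^h\nu_{t_i}z_{kt_i}.$$

For $h\le r$, let $\hat A_{c,\tau}$ be the average of $\phi_{c,\tau}$ over the $h$-users in $V_2$. From a $(1/\log n)$-net of the candidates, choose $\hat\theta=(\hat L,\hat w,\hat z)$ minimizing

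$$\max_{c,\ |\tau|\le r}\big|\hat A_{c,\tau}-\Phi_{c,\tau}(\theta,\mathbf 1)\big|.$$

**Stage 3. Recovery of every item.** For $h\le s$, let $\hat B^j_{c,\tau}$ be the average of $Y_{h+1}\phi_{c,\tau}$ over the $(h+1)$-users in $V_2$ with $J_{h+1}=j$. Choose $\hat x_j$ minimizing

$$\max_{c,\ |\tau|\le s}\big|\hat B^j_{c,\tau}-\Phi_{c,\tau}(\hat\theta,x)\big|.$$

The minimum is over $x\in P^{\hat L}$ for known levels, and over $x\in[0,1]^{\hat L}$ otherwise. Output the rows of the matrix with columns $\hat x_1,\dots,\hat x_m$.

**Remark 4.** The candidates form a bounded number of polytopes of bounded dimension, so the net has polylogarithmic size. Stage 3 is a bounded search or a bounded linear program for each item. The running time is therefore polynomial for fixed $K$ and $d$.

**Theorem 3.** *Under the hypotheses of Theorem 1(I) or Theorem 2(I), this algorithm has $P_e^\varepsilon\to0$ for every $\varepsilon>0$.*

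## 6 Examples

Throughout this section, $\gamma$ is small.

### 6.1 The Cost of Unknown Levels

Take $K=d=2$ and $a=b$. The sample complexity has order $\sqrt{nm\log m}$ for known levels, and $\max\{\sqrt{nm\log m},\,n^{2/3}\}$ for unknown levels. Ignorance of two numbers thus costs a polynomial factor when $m\le n^{1/3-\epsilon}$. By contrast, the algorithm of [1] learns the levels at no cost in order.

### 6.2 The Value of a Weak Graph

**Proposition 1.** *(i) For every $P$ and $k$,*

$$\binom d2\left\lfloor\frac{\log k}{\log d!}\right\rfloor\le\Lambda_{\{\pm1\}}(k)\le\Lambda_{P-P}(k)\le\ell_d(k).$$

*(ii) Let $d=4$. Then $\Lambda_{P-P}(4)=3$ for equally spaced levels, and $\Lambda_{P-P}(4)=2$ for levels that are algebraically independent over $\mathbb Q$.*

For $d=2$, the bounds in (i) coincide, so Theorems 1 and 2 have the same known-level exponents. For any fixed $d$ and $K\to\infty$, a graph divides $s$ and $r$ by at most $2+o(1)$.

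Now take $K=d=4$, known levels, and $m=\lceil\sqrt n\rceil$. Since $r\le\ell_4(8)=4$, the first term of $N^*$ dominates. The optimal orders are as follows.

| Levels | No graph | Graph with $0<I<1$ |
|---|---|---|
| $\{0.2,0.4,0.6,0.8\}$ | $n^{7/8}(\log n)^{1/4}$ | $n^{7/8}(\log n)^{1/4}$ |
| Almost every $P$ | $n^{7/8}(\log n)^{1/4}$ | $n^{5/6}(\log n)^{1/3}$ |

The saving in the second row holds however close the constants $a>b$ are.

## 7 Conclusion

Discrete-valued preference vectors can be recovered exactly while almost all users have rated nothing. Without a graph, the optimal exponents depend only on $K$, $d$, and whether the levels are known. With a weak graph, they also depend on algebraic relations among the levels.

Our results give orders and not sharp constants. Theorem 1 leaves a factor $(\log m)^{1/(s+1)}$ open when $d=2$, $K\ge4$ and $n>m^2$. With a graph, we have not settled unknown levels, the range $n>m^2$, or the exceptional values of $K$ in Remark 2 when $I\ge1$.

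# Appendix

## A Proof of Theorems

### A.1 Functions on Grids and Proof of Proposition 1

**Lemma 1.** *(i) Suppose $\mu\ne0$ is supported on at most $k$ points, on which each coordinate takes at most $d$ values. Then $\mu$ has order at most $\ell_d(k)$.*

*(ii) For every $P$, some $\mu$ supported on at most $k$ points of a grid $P^T$ has order $\ell_d(k)$ and takes each sign at most $\lceil k/2\rceil$ times.*

*Proof.* (i) We construct a polynomial that is nonzero at exactly one support point. While several points remain, choose a coordinate that takes $e\ge2$ values on them. Keep the points with its least frequent value, and annihilate the others with $e-1$ linear factors. At most a fraction $1/e$ of the points remains. The resulting polynomial has degree $\sum_i(e_i-1)$, where $2\le e_i\le d$ and $\prod_ie_i\le k$.

If two of these numbers satisfy $2\le e\le e'<d$, replace them by $e-1$ and $e'+1$. This preserves the sum and decreases the product. Repeating, we find that the degree is $(d-1)q'+e-1$ for some $q'\ge0$ and $1\le e<d$ with $d^{q'}e\le k$. Let $q=\lfloor\log_dk\rfloor$. If $q'<q$, the degree is below $(d-1)q$. If $q'=q$, then $e\le\lfloor k/d^q\rfloor$. Either way, the degree is at most $\ell_d(k)$.

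(ii) For a finite $E\subset\mathbb R$, consider the divided difference

$$\mu_E(x)=\prod_{y\in E\setminus\{x\}}(x-y)^{-1},\qquad x\in E.$$

It has order $|E|-1$ and alternating signs. Testing against monomials shows that orders add under tensor products. Take the product of $q$ copies of $\mu_P$ and one $\mu_E$ with $E\subset P$ and $|E|=\lfloor k/d^q\rfloor$. It has order $\ell_d(k)$ and at most $k$ support points. Its signs form a checkerboard, so their counts differ by at most one. ∎

*Proof of Proposition 1.* (i) The last inequality is Lemma 1, and the middle one follows by multiplying by $p_2-p_1$. For the first, let

$$\mu=\sum_{\pi}\operatorname{sgn}(\pi)\,\delta_{(p_{\pi(1)},\dots,p_{\pi(d)})},$$

where $\pi$ ranges over the permutations of $[d]$. Its pairing with $\prod_iz_i^{h_i}$ is $\det(p_j^{h_i})$. This vanishes unless the $h_i$ are distinct, so $\mu$ has order at least $\binom d2$. Now take tensor powers.

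(ii) The upper bound is $\ell_4(4)=3$. For levels with spacing $\Delta$, the values $\Delta(1,-3,3,-1)$ on $P$ attain it. For any $P$, the values $(p_3-p_2,\ p_1-p_3,\ p_2-p_1)$ on $(p_1,p_2,p_3)$ have order 2.

Suppose $\mu$ has order 3 and at most four support points. It has exactly four, since $\ell_4(3)=2$. They are collinear: if one lay off the line through two others, a product of two affine functions would isolate it. Hence some coordinate maps the support bijectively onto $P$, and in this coordinate $\mu$ is proportional to $\mu_P$. Two of its values then have ratio

$$-\frac{(p_2-p_3)(p_2-p_4)}{(p_1-p_3)(p_1-p_4)}.$$

This is a quotient of coprime quadratics. For algebraically independent levels, it cannot equal a quotient of two elements of $P-P$. ∎

### A.2 Proof of Theorem 3 and Achievability

**Overview of the proof.** Lemma 2 shows that the item groups are almost pure, so the mixture seen through them still lies on a grid. Lemma 3 shows that its moments are estimated consistently. A compactness argument then reduces correctness to Lemma 1 or Definition 3. Parts (I) of Theorems 1 and 2 follow at once.

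All $o(\cdot)$ bounds below are deterministic and uniform over instances. In each setting $s\ge1$, and after preprocessing

$$\rho\to0,\qquad n\rho^r\to\infty,\qquad n\rho^{s+1}/(m\log m)\to\infty .$$

A user is an $h$-user with probability $(1+o(1))\rho^h/h!$. By Chernoff bounds and a union bound, the following hold with probability $1-o(1)$:

- the number $n_2$ of 2-users in $V_1$ is $\omega(m\log m)$;
- every average $\hat A_{c,\tau}$ has $\omega(1)$ terms;
- every average $\hat B^j_{c,\tau}$ has $\omega(\log m)$ terms.

The sampling rate enters only through these counts.

**Lemma 2.** *With probability $1-o(1)$, there are $y_1,\dots,y_T\in P^L$ such that $\sum_t|\{j\in S_t:x_j\ne y_t\}|=o(m)$.*

*Proof.* Put $\langle x,y\rangle_w=\sum_kw_kx_ky_k$ and $M_{jj'}=\langle x_j,x_{j'}\rangle_w$. The matrix $M$ has rank at most $K$ and at most $T$ distinct rows. Given $n_2$, we have $\mathbb E\tilde M=M-\operatorname{diag}(M)$, and $\|\operatorname{diag}(M)\|\le1$.

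The matrices $X=Y_1Y_2\mathbf e_{J_1}\mathbf e_{J_2}^\top$ of different 2-users are independent. They satisfy $\|X\|\le1$ and $\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|\le1/m$. The matrix Bernstein inequality [19, Theorem 1.6] gives

$$\Pr\Big(\Big\|\sum(X-\mathbb EX)\Big\|\ge v\Big)\le2m\exp\Big(-\frac{v^2/2}{n_2/m+2v/3}\Big).$$

Take $v=\epsilon n_2/m$ with $\epsilon\to0$ slowly. Then $\|\tilde M-M\|=o(m)$ with probability $1-o(1)$, and so

$$\|\hat M-M\|_F^2\le8K\|\tilde M-M\|^2=o(m^2).$$

Using the distinct rows of $M$ as centers shows that the optimal $k$-means cost is $o(m^2)$. The computed centers $\mathbf c_t$ therefore satisfy

$$\sum_t\sum_{j\in S_t}\|M_{j\cdot}-\mathbf c_t\|_2^2=o(m^2).\tag{2}$$

Suppose a group contains at least $\zeta m$ items of each of two types $x\ne x'$. We have

$$\langle x-x',x\rangle_w-\langle x-x',x'\rangle_w\ge\gamma^3.$$

So the two corresponding rows of $M$ differ by at least $\gamma^3/2$ in at least $\zeta m$ columns. This group contributes at least $\zeta^2\gamma^6m^2/8$ to (2), which forces $\zeta=o(1)$. Take $y_t$ to be the most frequent type in $S_t$, or any type if $S_t$ is empty. ∎

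Let $\theta^\circ=(L,w,z)$ have the true weights and the points $z_{kt}=(y_t)_k$.

**Lemma 3.** *With probability $1-o(1)$, $\theta^\circ$ is a candidate and, simultaneously for all indices used by the algorithm,*

$$\hat A_{c,\tau}=\Phi_{c,\tau}(\theta^\circ,\mathbf 1)+o(1),\qquad
\hat B^j_{c,\tau}=\Phi_{c,\tau}(\theta^\circ,x_j)+o(1).$$

*Proof.* Lemma 2 and the separation of the $u_k$ give (1). Lemma 2 also gives

$$\frac1m\sum_{j\in S_t}u_{kj}=\nu_tz_{kt}+o(1).$$

Condition on Stage 1 and on the labels in $V_0$, whose proportions are $w+o(1)$ with probability $1-o(1)$. The data of different users in $V_2$ are then independent. For a user in cluster $k$, the degree $\xi$ is independent of the ratings, and Poisson approximation gives $\Pr(\xi=c)=g_c(w_k)+o(1)$.

The rated items are independent of the label. The tuple $(J_1,\dots,J_h)$ is within $O(1/m)$ in total variation of independent uniform items, also when conditioned on $J_{h+1}=j$. Hence the terms of each average have the stated mean, up to $o(1)$. They lie in $[0,1]$, so Hoeffding's inequality, the counts above and a union bound finish the proof. ∎

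*Proof of Theorem 3.* It suffices to show that the error tends to zero uniformly on the event of Lemma 3. Suppose instead that it exceeds some $\varepsilon>0$ along a sequence of instances and outcomes in that event.

Pass to a subsequence on which $L,\hat L$ are constant and $\nu,\theta^\circ,\hat\theta$ converge, together with their level sets. We keep the same letters for the limits. Restrict all points to the coordinates $t$ whose limiting $\nu_t$ is positive. By (1) and the gaps between levels, the limits $z_k$ are distinct, and so are the $\hat z_k$.

**Analysis of Stage 2.** The net contains a candidate within $o(1)$ of $\theta^\circ$, so the minimum in Stage 2 is $o(1)$. Take limits and divide by the positive factors $\nu_t$. For all $c<2K$ and all polynomials $f$ of degree at most $r$, we obtain

$$\sum_kw_kg_c(w_k)f(z_k)=\sum_k\hat w_kg_c(\hat w_k)f(\hat z_k).\tag{3}$$

We claim that the two weighted point sets coincide.

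*Case 1: $a=b$, known levels.* Here $g_c$ is a positive constant. Thus

$$\mu=\sum_kw_k\delta_{z_k}-\sum_k\hat w_k\delta_{\hat z_k}$$

annihilates all polynomials of degree at most $\ell_d(2K)$. It has at most $2K$ support points, so $\mu=0$ by Lemma 1.

*Case 2: $a=b$, unknown levels.* Each one-dimensional marginal of the same $\mu$ has at most $2\min(d,K)$ support points. It annihilates all polynomials of degree at most $2\min(d,K)-1$, so it vanishes by Lagrange interpolation. The two point sets therefore use the same values in each coordinate. There are at most $d$ such values, so Lemma 1 again gives $\mu=0$.

*Case 3: $a>b$.* At most $2K$ distinct weights occur in (3), and $\lambda$ is injective. By the Vandermonde determinant, the vectors $(g_c(\omega))_{c<2K}$ for these weights $\omega$ are linearly independent. Hence, for every $\omega$,

$$\mu_\omega=\sum_{k:\,w_k=\omega}\delta_{z_k}-\sum_{k:\,\hat w_k=\omega}\delta_{\hat z_k}$$

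annihilates all polynomials of degree at most $r=\Lambda_{\{\pm1\}}(2K)$. It has at most $2K$ support points, and its nonzero values are $\pm1$. So $\mu_\omega=0$.

This proves the claim. Thus $\hat L=L$, and after relabeling the limits satisfy $\hat w=w$ and $\hat z=z$.

**Analysis of Stage 3.** Along the sequence, choose an item $j$ with $\|\hat x_j-x_j\|_\infty>\varepsilon$. Pass to a further subsequence on which $x_j\to x$ and $\hat x_j\to\hat x$, so that $\hat x\ne x$.

The vector $x_j$ is feasible in Stage 3. Its objective value is $o(1)$, by Lemma 3 and the claim. The same is therefore true of $\hat x_j$. Taking limits gives, for $c<2K$ and $\deg f\le s$,

$$\sum_k(x_k-\hat x_k)\,w_kg_c(w_k)f(z_k)=0.$$

If $a=b$, then $s=\ell_d(K)$, and Lemma 1 shows that $\sum_kw_k(x_k-\hat x_k)\delta_{z_k}=0$.

If $a>b$, separate the weights as in Case 3. Each function $\sum_{k:\,w_k=\omega}(x_k-\hat x_k)\delta_{z_k}$ has values in $P-P$ and at most $K$ support points. It annihilates all polynomials of degree at most $\Lambda_{P-P}(K)$, so it is zero.

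In both cases $x=\hat x$, which is a contradiction. ∎

### A.3 Proof of Impossibility

**Overview of the proof.** Lemma 4 bounds the divergence between two instances in terms of the collections of items on which their moments differ. We apply it to two constructions. The first changes the whole arrangement of clusters, and the second changes a single item.

We compare pairs of instances of the following two kinds.

- **(A)** $a=b$. The instances are arbitrary, and all their clusters are called *active*.
- **(B)** $a>b$. For a fixed $\kappa\in(0,1]$ with $\kappa I<1$, both instances have $L_0$ *active* clusters, each of weight $\kappa/L_0$. If $\kappa<1$, they also share a *background* cluster of weight $1-\kappa$, with the same vector in both.

A multiset $F$ of items is *revealing* if the moment $\sum_{k\text{ active}}w_k\prod_{j\in F}u_{kj}$ differs between the two instances.

**Lemma 4.** *Let $\rho\le1$, and let $\mathcal F$ be a family of nonempty multisets of size at most a constant $h$. Suppose every revealing multiset contains a member of $\mathcal F$. In case (A), it suffices to assume this for multisets without repetitions. Then the laws $\mathbb P,\mathbb P'$ of the observations satisfy*

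$$D(\mathbb P'\|\mathbb P)=O\Big(n\sum_{F\in\mathcal F}p^{|F|}\Big).$$

*Proof.* Consider case (B) first. Reveal the set $V$ of users in active clusters, which has the same law in both instances. Given $V$, the ratings and edges of the other users are independent of the remaining data and have a common law. We may discard them.

*Step 1: replacing edges by erasures.* Write $\bar v=1-v$ and put

$$\eta=\Big(\sqrt{\alpha\bar\beta}-\sqrt{\beta\bar\alpha}\Big)^2,\qquad y(v)=v\alpha+\bar v\beta .$$

Then $n\eta\to I$. With $\operatorname{kl}$ denoting binary divergence, we claim that

$$\operatorname{kl}(y(v)\|y(v_0))\le\eta\operatorname{kl}(v\|v_0).\tag{4}$$

This is trivial for $v_0\in\{0,1\}$. Otherwise, both sides and their first derivatives in $v$ vanish at $v_0$. By Cauchy–Schwarz,

$$y(v)(1-y(v))\ge v\bar v\Big(\sqrt{\alpha\bar\beta}+\sqrt{\beta\bar\alpha}\Big)^2.$$

Since $\alpha-\beta=\alpha\bar\beta-\beta\bar\alpha$, the second derivatives satisfy

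$$\frac{(\alpha-\beta)^2}{y(v)(1-y(v))}\le\frac{\eta}{v\bar v}.$$

This proves (4).

For a pair $i,i'\in V$, replace its edge indicator by a variable that shows $\mathbb 1(C(i)=C(i'))$ with probability $\eta$ and is otherwise erased. Condition on all other observations, and apply (4) to the posterior probabilities of $C(i)=C(i')$ in the two instances. By the chain rule, the replacement cannot decrease the divergence. Make this replacement for every pair in turn.

The unerased pairs form an Erdős–Rényi graph $H$ on $V$ with edge probability $\eta$. Given $V$, it is independent of the labels. Reveal also the partition $\Pi$ of each component of $H$ into classes with equal labels.

The active weights are equal, so $(V,H,\Pi,\Omega)$ has the same law in both instances. Given these variables, different components have independent ratings. It remains to sum the conditional divergences of the components.

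*Step 2: components that contribute nothing.* Let a component $Q$ have $e$ classes and observed entries $\Omega_Q$. The labels of its classes form a uniformly random injection $\sigma:[e]\to[L_0]$. The probability that a given subset of $\Omega_Q$ consists of likes is

$$\frac{(L_0-e)!}{L_0!}\sum_{\sigma\text{ injective}}\ \prod_{i=1}^e\prod_{j\in F_i}u_{\sigma(i)j},$$

where $F_i$ is the multiset of items that class $i$ contributes to the subset.

Apply inclusion–exclusion over the coincidences $\sigma(i)=\sigma(i')$. The expression becomes a fixed polynomial in the sums $\sum_{k\text{ active}}\prod_{j\in F}u_{kj}$, where $F$ ranges over multiset sums of some of the $F_i$. These probabilities determine the law of the ratings in $Q$. So $Q$ contributes zero unless its multiset of rated items contains a member of $\mathcal F$.

*Step 3: the other components.* Every rating pattern on $\Omega_Q$ has probability at least $\gamma^{|\Omega_Q|}$. So $Q$ contributes at most $|\Omega_Q|\log(1/\gamma)$.

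A given $F\in\mathcal F$ can be placed on distinct entries of $Q\times[m]$ in at most $|Q|^{|F|}$ ways. Each placement is observed with probability $p^{|F|}$. Given that it is observed, the mean of $|\Omega_Q|$ is at most $h+\rho|Q|\le(h+1)|Q|$. Therefore

$$D(\mathbb P'\|\mathbb P)\le(h+1)\log(1/\gamma)\ \mathbb E\Big[\sum_Q|Q|^{h+1}\Big]\sum_{F\in\mathcal F}p^{|F|}.$$

The size of the component of an active user is dominated by the total progeny of a branching process with offspring law $\operatorname{Bin}(n,\kappa\eta)$. Since $n\kappa\eta\to\kappa I<1$, this total progeny has a bounded $h$-th moment. The expectation above is thus $O(n)$.

In case (A), discard the graph and let each user be a component. The law of a user's ratings is determined by the moments of the subsets of its rated items, and no item is repeated. Step 3 then applies with $|Q|=1$. ∎

*Proof of Theorems 1(II) and 2(II).* Put

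$$\rho_1=(m\log m/n)^{1/(s+1)},\qquad\rho_2=n^{-1/r},$$

so that $N^*=n\max\{\rho_1,\rho_2\}$. By passing to subsequences, it suffices to treat $\rho=o(\rho_2)$ and $\rho=o(\rho_1)$ separately.

**Building instances.** Given distinct points $z_k\in P^T$, set aside $m_0\le\sqrt m$ *special* items. Split the other, *ordinary*, items into $T$ nearly equal blocks, and put $u_{kj}=z_{kt}$ for $j$ in block $t$. For unknown levels, we use any fixed $P$ unless stated otherwise.

In Theorem 2 with $I<1$, take $\kappa=1$. For its last assertion, take $\kappa=1/(1+I)$ and use at most $K-1$ active clusters. In that case, append to the active points a coordinate equal to $p_1$, which does not change any order. Give the background cluster the constant vector $p_2$.

The points and weights will not depend on $n$. The resulting instances are therefore valid for small $\gamma$. Their entries lie in a fixed finite set, so distinct sets $\mathcal U$ are at Hausdorff distance bounded away from zero. For small $\varepsilon$, an estimate with error at most $\varepsilon$ thus identifies which of the constructed instances is the true one.

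**Case 1: $\rho=o(\rho_2)$.** Take $m_0=0$, and choose $\mu$ of order $r$ as follows.

- In Theorem 1 with $r=\ell_d(2K)$, use Lemma 1(ii) with $k=2K$.
- In Theorem 1 with unknown levels and $r=2\min(d,K)-1$, use $\mu_E$ with $E=\{i/(2d+1):1\le i\le r+1\}$. Its two signs occur on odd and on even $i$. The two instances use the level sets $\{i/(2d+1)\}$ with $i\in[2d]$ odd and even, respectively.
- In Theorem 2, use a function attaining $\Lambda_{\{\pm1\}}$.

Since $r\ge1$, the positive and negative parts of $\mu$ have equal mass. After scaling, they give the active points and weights of two instances. Each has at most the permitted number of active clusters. In Theorem 2, both have the same number of active clusters, all of equal weight, as (B) requires.

The two sets $\mathcal U$ differ, and no multiset of size less than $r$ is revealing. Apply Lemma 4 with all multisets of size $r$. The divergence is $O(n\rho^r)=o(1)$. By Pinsker's inequality, every estimator errs with probability at least $1/2-o(1)$ on one of the two instances.

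**Case 2: $\rho=o(\rho_1)$.** Choose $\mu$ of order $s$, with support $z_1,\dots,z_{L_0}$. In Theorem 1, use Lemma 1(ii) with $k=K$. In Theorem 2, use a function attaining $\Lambda_{P-P}$. We need types $x,x'\in P^{L_0}$ and positive active weights such that

$$w_k(x'_k-x_k)\ \text{ is proportional to }\ \mu(z_k).\tag{5}$$

In Theorem 2, use equal weights and write $\mu(z_k)=x'_k-x_k$.

In Theorem 1, choose $x'_k-x_k$ with the sign of $\mu(z_k)$, and let (5) define the weights. If $d\ge3$, do this with $x_k=p_2$ for all $k$ and $x'_k\in\{p_1,p_3\}$.

Take $m_0=\lfloor m^{1/(s+1)}\rfloor$. Under $\mathbb P_0$, all special items have type $x$ on the active clusters. Under $\mathbb P_j$, the special item $j$ has type $x'$ instead. These instances have distinct sets $\mathcal U$, because the ordinary items identify the clusters.

Compare $\mathbb P_j$ with $\mathbb P_0$. A revealing multiset must contain $j$. By (5), it cannot consist of $j$ and at most $s-1$ ordinary items. So it contains one of the following:

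- a multiset of size $s+1$ that includes $j$;
- a pair $\{j,j'\}$ with $j'$ special, possibly $j'=j$.

Lemma 4 gives

$$D(\mathbb P_j\|\mathbb P_0)=O\big(np\rho^s+nm_0p^2\big).\tag{6}$$

Since $np\rho_1^s=(\rho/\rho_1)\log m$, the first term is $o(\log m)$. Each of our hypotheses disposes of the second term.

- If $n\le m^2$, then $\rho_1\ge m^{-1/(s+1)}$. Hence $m_0p\le m^{-s/(s+1)}\le\rho_1^s$.
- If $s=1$, then $m_0p\le\rho^s$.
- If $a=b$ and $d\ge3$, the other special items only multiply moments by powers of $p_2$, and repeated items need not be considered. Every revealing set then has size at least $s+1$, so the second term is absent.

Thus $D(\mathbb P_j\|\mathbb P_0)=o(\log m_0)$, uniformly in $j$. Choose $j$ uniformly among the special items. Its mutual information with the observations is at most the average of these divergences. By Fano's inequality, the probability of misidentifying $j$ tends to one.

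For the last assertion of Theorem 1(II), suppose $\rho=o((m/n)^{1/(s+1)})$ and take $m_0=1$. Repeated items need not be considered when $a=b$, so the second term of (6) is absent. The divergence is $O(n\rho^{s+1}/m)=o(1)$, and Pinsker's inequality applies as in Case 1. ∎

### A.4 Proof of Corollary 1

If $h<r$, the two instances of Case 1 in Sec. A.3 give the observations the same law.

Suppose $h\ge r$. Taking a tensor product with a two-point difference shows that $\ell_d(2K)\ge\ell_d(K)+1$, so $r\ge s+1$. Let each user keep a random subset of its ratings whose size is uniform on $\{0,\dots,r\}$. Each size occurs for $\Theta(n)=\omega(m\log m)$ users. The three counts in Sec. A.2 therefore hold, and the proof of Theorem 3 applies with this step in place of the initial thinning. ∎
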